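# Blind identification of generic mixtures of up to N² − 1 quasi-stationary sources with constant, unknown correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order blind identification of quasi-stationary sources can handle more sources than sensors, but its underdetermined theory relies on the sources being uncorrelated. This paper allows the $K$ sources an unknown positive definite correlation matrix, which stays fixed while their powers vary. We consider $N$ sensors, complex mixing and exact local covariances. If each source is correlated with at least one other, we prove that almost every mixing matrix is identifiable from finitely many generic frames when $K\le N^2-1$, and is not when $K\ge N^2$. Uncorrelated sources do not attain this bound. For generic parameters, known noise covariance and $2N\le K\le N^2/4$, the number of frames needed has order $(K/N)^2$. We also give a linear-algebraic algorithm. For $K\le cN$ with $c$ fixed, $N$ large and generic parameters, it recovers the mixing matrix with polynomially many frames and operations if $c<2$, and with $N^{O(\log N)}$ for every $c$. For $K\le N$, a polynomial-time variant handles every full-rank mixing matrix and every positive definite correlation matrix.

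*Keywords:* Khatri–Rao subspace; correlated sources; underdetermined blind identification

## 1. Introduction

This paper studies blind identification (BID) of an instantaneous mixture of quasi-stationary sources when the sources are correlated. Correlation arises, for instance, when one emitter reaches an array along several paths. We keep the usual premise that source powers change from frame to frame, and let the correlation coefficients be constant but unknown. The task is then to find $A\in\mathbb C^{N\times K}$ from

$$R_m=AG_mCG_mA^H+Q,\qquad m=1,\dots,M, \tag{1}$$

where the diagonal gain matrices $G_m$, the correlation matrix $C$ and the noise covariance $Q$ are also unknown.

Two lines of earlier work bear on this problem. The first takes $C=I$, so that (1) becomes a joint diagonalization or tensor decomposition problem [2,3]. Lee, Ma, Fu, Chan and Chi [1] showed that the columns of $A$ can then be sought one at a time, as rank-one elements of the Khatri–Rao (KR) subspace. Their criterion is exact for $K\le2N-2$ under full Kruskal rank. Generic uniqueness holds for $K\le(N-1)^2$ [4], and a constant multiple of $N^2$ generic rank-one matrices can be recovered from their span in polynomial time [5,6]. These results apply to BID because the source covariances are diagonal.

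The second line relaxes independence. It includes sources with dependent variances [7], restrictions on higher moments [8], and suppression of cross-correlations for locally dominant sources [9]. The work closest to ours is by Xu, Parkkonen, Magliacane and Hyvärinen [10]. They consider dependent components that are rescaled across domains, a structure also used in volatility modelling [11]. Under a rank condition on the scalings, they identify the mixing matrix and the sources themselves. The discovery that rescaling can replace independence is theirs. However, recovering the sources presupposes $K\le N$. We know of no earlier identifiability theorem for (1) with $K>N$, nor of an algorithm for it with a polynomial-time guarantee.

We develop the underdetermined theory by replacing the KR subspace with an algebraic cone. All results assume exact local covariances.

- **Number of sources.** Fix any $C\succ0$ in which each source is correlated with another. For almost all $A$ and gains, the largest identifiable $K$ is exactly $N^2-1$ (Theorem 1). At this $K$, uncorrelated sources are unidentifiable, so correlation increases the number of sources an array can resolve.
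- **Number of frames.** For generic parameters, known $Q$ and $2N\le K\le N^2/4$, order $(K/N)^2$ frames are necessary and sufficient (Theorem 2).
- **Computation.** For generic parameters, large $N$ and $K\le cN$, identification takes polynomial time if $c<2$ and quasi-polynomial time for any fixed $c$, given correspondingly many frames (Theorem 3). For $K\le N$, full column rank of $A$ and $C\succ0$ replace genericity of $(A,C)$ (Theorem 4).

Several tools are borrowed. We obtain tangent spaces by differentiating fitted polynomials, as in generalized principal component analysis [12], and detect low-rank matrices through minors, as in [3,5]. Our degree bounds use polarization in the manner of Weyl [13]. The overdetermined algorithm computes infinitesimal symmetries from tangent spaces, as in [14].

Section 2 sets up the model and Section 3 treats identifiability. Section 4 decouples the sources, Section 5 gives complete algorithms, and Section 6 concludes. The longer proofs are in the appendices.

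*Notation:* We write $G=\mathrm{Diag}(g)$ and $H=\mathrm{Diag}(h)$. The symbols $e_k$, $\mathbf 1$, $\|g\|_0$, $\mathcal R(\cdot)$, $\circ$ and $\partial_Z$ denote a coordinate vector, the all-one vector, the number of nonzero entries, the range, the entrywise product and the derivative in direction $Z$. "Generic" means outside a proper algebraic subset, and "almost all" refers to Lebesgue measure.

## 2. Background

### 2.1. Signal model

The sensors record $x(t)=As(t)+v(t)$, where $A=[a_1,\dots,a_K]$, $N,K\ge2$, and $K$ is known. We assume throughout:

**(A1)** In frame $m$, $s(t)=G_mu(t)$, where the gain vector $g_m$ has positive entries. The process $u(t)$ is zero-mean and wide-sense stationary, with covariance $C\succ0$ of unit diagonal.

**(A2)** The noise is zero-mean, wide-sense stationary and uncorrelated with $u(t)$. Its covariance is $Q$.

**(A3)** Any two columns of $A$ are linearly independent.

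The local covariances then obey (1). We call $A$ *identifiable* if every $K$-source model satisfying (A1)–(A3) with the same $R_1,\dots,R_M$ has the same mixing matrix, up to permutation and scaling of columns.

Join sources $k\ne l$ when $C_{kl}\neq0$. The connected components of this graph are called *clusters*.

### 2.2. The Khatri–Rao subspace under correlation

The criterion of [1] takes $Q=0$ and seeks vectors $a$ with $aa^H\in\mathrm{span}\{R_m\}$. Any nonzero correlation defeats it.

**Fact 1.** Let $Q=0$, and let the $g_mg_m^T$ span the real symmetric matrices. If $k\neq l$ and $C_{kl}\ne0$, then $a=a_k+\tau\overline{C_{kl}}\,a_l$ satisfies this criterion for every real $\tau$.

Indeed, the span contains $a_ka_k^H$, $a_la_l^H$ and $C_{kl}a_ka_l^H+C_{lk}a_la_k^H$.

We therefore retain the nonlinear relations among the local covariances. Put

$$\Phi(g)=AGCGA^H,\qquad g\in\mathbb C^K .$$

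The *KR cone* $\mathcal X$ is the Zariski closure of the image of $\Phi$. It is irreducible and has dimension at most $K$. When $C=I$, it is the KR subspace.

## 3. Identifiability from the KR cone

### 3.1. The number of sources

**Theorem 1.** *Fix any correlation matrix $C\succ0$, and let $Q$ be unknown. If $M\ge(N+K)^2$, then $A$ is identifiable for almost all gains in each of the following cases:*

*(a) $K\le2N-2$, for every $A$ of full Kruskal rank;*

*(b) $K\le(N-1)^2$, for almost every $A$;*

*(c) $K\le N^2-1$ and every cluster has at least two sources, for almost every $A$.*

*Conversely, let $K\geq N^2$ and let $M$ be any finite number. For almost all $A$ and gains, $A$ is not identifiable.*

Appendix A contains the proof. Parts (a) and (b) show that the guarantees of [1,4] survive arbitrary constant correlation. Part (c), with the converse, gives the exact limit.

Part (c) is false for $C=I$. To see this, take $K=N^2-1$ and generic $A$. The $a_ka_k^H$ then form a basis of a hyperplane $\{R:\mathrm{tr}(PR)=0\}$ of Hermitian matrices. Choose $k$ with $Pa_k\ne0$, and move $a_k$ slightly to a nonparallel vector on the real hypersurface $a^HPa=0$. The span is unchanged and the fitted powers remain positive, so the new matrix explains the same data.

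### 3.2. The number of frames

Far fewer frames suffice when $C$ is generic as well.

**Theorem 2.** *Let $Q$ be known. The following hold for almost all $A$, $C$ and gains.*

*(a) If $K\le N$, then $A$ is identifiable from four frames.*

*(b) If $N<K\le N^2/4$, then $A$ is identifiable from $3\binom J2+1$ frames, where $J=\lceil K/\lfloor N/4\rfloor\rceil$.*

*(c) If $M\le\binom{\lfloor K/N\rfloor}{2}$, then $A$ is not identifiable.*

The proof is in Appendix B.

## 4. Column decoupling by local KR subspaces

Although $\mathcal X$ is curved, its tangent spaces have one generator per source. For real $g$,

$$T_k(g):=\frac{\partial\Phi}{\partial g_k}=a_kv_k^H+v_ka_k^H,\qquad v_k=AGCe_k. \tag{2}$$

Each $T_k(g)$ has rank at most two, and $a_k$ is the part of it that does not depend on the frame. This section shows how to compute these matrices.

### 4.1. Local KR subspaces

Let $y_p(R)$ list all monomials of degree at most $p$ in the entries of $R$. Define

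$$\mathcal L_p=\mathrm{span}\{y_p(R_m)\}_{m=1}^M,\qquad \mathcal T_m^{(p)}=\{Z\in\mathbb C^{N\times N}:\partial_Zy_p(R_m)\in\mathcal L_p\}.$$

We call $\mathcal T_m^{(p)}$ the *local KR subspace* of frame $m$. It is the null space of a matrix formed from the data. We need the gains to be sufficiently diverse:

**(A4)** No nonzero polynomial of degree at most $2p$ vanishes at all of $g_1,\dots,g_M$.

This holds for almost all gains when $M\ge\binom{K+2p}{2p}$.

**Fact 2.** Under (A4), $Z\in\mathcal T_m^{(p)}$ if and only if $\partial_Zf(\Phi(g_m))=0$ for every polynomial $f$ of degree at most $p$ that vanishes on $\mathcal X$. In particular, $\mathcal T_m^{(p)}$ is independent of $Q$ and contains every $T_k(g_m)$.

*Proof.* The functionals annihilating $\mathcal L_p$ are the polynomials of degree at most $p$ that vanish at all $R_m$. By (A4), these are exactly the ones vanishing on $\mathcal X+Q$. Translate by $Q$. For the last claim, differentiate $f(\Phi(g))=0$. □

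The main difficulty is to show that a small $p$ leaves no other directions.

**Proposition 1.** *For each $c>1$ there are constants $N_0,\alpha$ with the following property. Let $N\ge N_0$ and $N<K\le cN$. Let $p\ge\alpha$ if $c<2$, and $p\ge\alpha\log N$ otherwise. If $M\ge\binom{K+2p}{2p}$, then for almost all $A$, $C$ and gains,*

$$\mathcal T_m^{(p)}=\mathrm{span}\{T_1(g_m),\dots,T_K(g_m)\}\quad\text{for every }m.$$

The proof, in Appendix C, builds an $N$-sensor example by replicating one of bounded size. Polarization prevents the required degree from growing with the number of copies.

### 4.2. Rank-two elements

Call a monomial *mixed* if it involves at least two distinct variables.

**Proposition 2.** *For each $c>1$ there are constants $N_0$ and $q\geq3$ with the following property. Let $N\ge N_0$ and $N<K\le cN$. For almost all $A$, $C$ and $g$, the $T_k(g)$ are linearly independent. Moreover, the degree-$q$ part of the ideal of $3\times3$ minors of $\sum_kt_kT_k(g)$ is spanned by the mixed monomials in $t$.*

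This is also proved in Appendix C. It yields the $T_k$ by a standard procedure [3,5].

Let $Z_1,\dots,Z_K$ be any basis of their span, and let $\xi_k$ be the coordinate vector of $T_k$ in this basis. Multiply the $3\times3$ minors of $\sum_jz_jZ_j$ by all monomials of degree $q-3$. By Proposition 2, the symmetric tensors annihilated by these forms make up $\mathrm{span}\{\xi_k^{\otimes q}\}$.

Draw two Gaussian random elements of that space, and contract each $q-2$ times with a Gaussian random vector. This gives $P_i=\Xi\Lambda_i\Xi^T$ for $i=1,2$, where $\Xi=[\xi_1,\dots,\xi_K]$ and the $\Lambda_i$ are diagonal. With probability one, $P_1P_2^{-1}$ exists and has distinct eigenvalues. Its eigenvectors are the $\xi_k$.

## 5. Complete blind identification

### 5.1. The underdetermined case

Two frames suffice to separate $a_k$ from $v_k$ in (2).

**Algorithm 1.** Local KR subspace algorithm.

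> **Input:** $R_1,\dots,R_M$ and degrees $p,q$.
> 1. Compute $\mathcal T_1^{(p)}$ and $\mathcal T_2^{(p)}$.
> 2. Extract the $K$ rank-two generators of each, as in Section 4.2.
> 3. Intersect the range of each generator from frame 1 with the range of each generator from frame 2.
>
> **Output:** a spanning vector of each nonzero intersection.

**Theorem 3.** *Fix $c>1$, let $N$ be sufficiently large, and let $N<K\le cN$. Take $q$ from Proposition 2, the least $p$ allowed by Proposition 1, and $M=\binom{K+2p}{2p}$. For every $Q$ and almost all $A$, $C$ and gains, Algorithm 1 returns the columns of $A$, up to order and scale, with probability one.*

*The numbers of frames and arithmetic operations are $N^{O_c(1)}$ if $c<2$, and $N^{O_c(\log N)}$ for every $c$. In addition, two $K\times K$ eigendecompositions are used.*

*Proof.* By Propositions 1 and 2, Steps 1 and 2 return the $T_k(g_1)$ and $T_k(g_2)$ up to order and scale. Their ranges are $A\,\mathrm{span}\{e_k,G_mCe_k\}$.

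For generic $C$ and gains, the vectors $e_k,G_1Ce_k,G_2Ce_k$ are independent. So are $e_k,e_l,G_1Ce_k,G_2Ce_l$ for $k\ne l$. A generic $A$ with $N\geq4$ preserves these independences. The intersection for the pair $(k,l)$ is therefore $\mathbb Ca_k$ if $k=l$, and zero otherwise.

Every matrix involved has size $N^{O_c(p+q)}$, which gives the cost. □

### 5.2. The overdetermined case

When $K\le N$, a change of gains acts linearly on the sensor signals. This symmetry can be found with $p=2$, without assuming that $A$ or $C$ is generic.

**Algorithm 2.** Closed-form algorithm for $K\le N$.

> **Input:** $R_1,\dots,R_M$.
> 1. Find an orthonormal basis $U$ of $\sum_m\mathcal R(R_m-R_1)$. Replace each $R_m$ by $U^HR_mU$.
> 2. Draw a Gaussian random solution $(F,E)$ of the real-linear system $FR_m+R_mF^H-E\in\mathcal T_m^{(2)}$, $m=1,\dots,M$.
>
> **Output:** $U$ times the eigenvector matrix of $F$.

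**Theorem 4.** *Assume (A4) with $p=2$. For every $A$ of full column rank, every correlation matrix $C\succ0$ and every $Q$, Algorithm 2 returns the columns of $A$, up to order and scale, with probability one.*

*Proof.* Suppose $w^H(R_m-R_1)=0$ for all $m$. By (A4), $w^H\Phi(g)$ is constant in $g$, and hence zero. Taking $g=e_k$ gives $w^Ha_k=0$. Thus $\mathcal R(U)=\mathcal R(A)$, and after Step 1 we may assume that $A$ is invertible.

For each real diagonal $D$, the pair $F=ADA^{-1}$, $E=FQ+QF^H$ solves the system, because it produces $\sum_kD_{kk}g_{m,k}T_k(g_m)$.

Conversely, take any solution. Put $Y=A^{-1}FA$ and $\Sigma=GCG$. In source coordinates, the matrix in Step 2 is the value at $g_m$ of

$$Z(g)=Y\Sigma+\Sigma Y^H-E',$$

where $E'$ is constant.

Fix $k\ne l$. Apply Fact 2 to $\Sigma_{kl}^2-C_{kl}^2\Sigma_{kk}\Sigma_{ll}$ if $C_{kl}\ne0$, and to $\Sigma_{kl}$ otherwise. In both cases,

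$$2g_kg_lZ_{kl}=C_{kl}\,(g_l^2Z_{kk}+g_k^2Z_{ll})$$

at every frame. By (A4), this is a polynomial identity. Comparing coefficients of $g_kg_l^3$ gives

$$Y_{kl}=C_{kl}\,\mathrm{Re}(Y_{kl}\overline{C_{kl}}).$$

Since $|C_{kl}|<1$, we obtain $Y_{kl}=0$. Every solution therefore has diagonal $Y$. All real diagonals occur, so a random solution has distinct eigenvalues with probability one. □

## 6. Conclusion

Underdetermined second-order BID does not need uncorrelated sources. When the correlations are constant and no source is isolated, $N$ sensors generically identify up to $N^2-1$ sources, and no more. The per-source decoupling of the KR subspace reappears in the tangent spaces of the KR cone.

The computational picture is less complete. Polynomial time is proved only for $K\le cN$ with $c<2$. For $K>2N$, the vector $v_k$ in (2) vanishes at some nonzero real $g$, and our embedding argument fails. The exponents in Theorem 3 are not explicit, and we have not analysed errors in the local covariances.

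## Appendix A. Proof of Theorem 1

In the appendices we also consider $\Phi(g)=AGCGB^T$ with independent complex matrices $A$ and $B=[b_1,\dots,b_K]$. A nonzero polynomial in $(A,B)$ does not vanish identically on $B=\bar A$. The same is true of a polynomial in a complex matrix $C$ restricted to $C\succ0$. The diagonal of $C$ can be absorbed into $A$ without changing $\Phi$. Hence generic properties of $\Phi$ hold for almost all physical parameters.

We use the fibre dimension theorem for algebraic and semialgebraic sets, and two further standard facts [15–17].

**(F1)** Quadratic forms in $K$ variables with no common nonzero root define a finite map. That is, the polynomial ring is a finite module over the algebra they generate. The image is closed and has dimension $K$.

**(F2)** Over $\mathbb C$, a rational function that is constant on the generic fibres of a dominant map of irreducible varieties comes from a rational function on the target.

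### A.1. Two lemmas

Put $\kappa(n,r)=nr-\lfloor r^2/4\rfloor$ for $r\le2n-2$, and $\kappa(n,r)=n^2$ otherwise. This is nondecreasing in $r$, and

$$\kappa(n,r)\ge\min\{r(n+1)/2,\;n^2\}. \tag{3}$$

**Lemma 1.** *Let $\Delta$ have rank $r\ge\rho$, where $0\le\rho<N$. The pairs $(A,B)$ with $\mathrm{rank}(A\Delta B^T)\le\rho$ have codimension $\kappa(N-\rho,r-\rho)$.*

*Consequently, if a constructible family of rank-$r$ matrices has dimension less than this number, up to scaling, then for generic $(A,B)$ all its members satisfy $\mathrm{rank}(A\Delta B^T)>\rho$.*

*Proof.* After a change of bases, $A\Delta B^T=A_1B_1^T$ with $A_1,B_1\in\mathbb C^{N\times r}$. The condition $\mathrm{rank}A_1=\rho+u$ has codimension $(N-\rho-u)(r-\rho-u)$. Given such an $A_1$, the condition on $B_1$ has codimension $u(N-\rho)$. Minimizing the sum over $0\le u\le\min\{N,r\}-\rho$ gives $\kappa$. Smaller ranks of $A_1$ lie in the closure of the case $u=0$. The consequence follows by counting fibre dimensions. □

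**Lemma 2.** *Fix $C\succ0$. For generic $(A,B)$:*

*(i) if $K\le N^2$, then $\Phi(g)\ne0$ for all $g\ne0$;*

*(ii) if $K\le(N-1)^2$, then $\mathrm{rank}\,\Phi(g)\ge2$ whenever $\|g\|_0\ge2$;*

*(iii) if $K\le N^2-1$ and $g$ is generic, then $\Phi(h)=\Phi(g)$ only when $h$ equals $g$ up to one sign per cluster.*

*Proof.* Since $C\succ0$, the matrix $GCG$ has rank $r=\|g\|_0$. Such $g$ form a family of dimension $r-1$ up to scaling. Lemma 1 and (3) give (i) with $\rho=0$. They give (ii) with $\rho=1$, where necessarily $N\ge3$.

For (iii), first take $g=\mathbf 1$, and let

$$V_r=\{h:\mathrm{rank}(C-HCH)=r\}.$$

We claim that $\dim V_r\le r$. On a component of dimension $s$, some $s$ coordinates $h_I$ are algebraically independent. The principal minor $\det(C_{II}-H_IC_{II}H_I)$ depends only on $h_I$ and is nonzero at $h_I=0$. It therefore does not vanish identically on the component, so $r\ge s$.

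For $r\ge1$ we thus have $\dim V_r\le\min\{r,K\}<\kappa(N,r)$. By Lemma 1, outside a proper algebraic set $\mathcal B$ of pairs $(A,B)$, the equation $\Phi(h)=\Phi(\mathbf 1)$ forces $HCH=C$. This means that $h$ is a sign vector that is constant on clusters.

Finally, if $(A,B)\notin\mathcal B$, then $(AG,BG)\notin\mathcal B$ for generic $g$. Apply the preceding conclusion to that pair and to $G^{-1}h$. □

### A.2. The frames determine the cone

In case (a), Sylvester's rank inequality gives

$$\mathrm{rank}\,\Phi(g)\ge2\min\{r,N\}-r,\qquad r=\|g\|_0 .$$

The conclusions of Lemma 2(i) and (ii) therefore hold in this case too. By (F1), in all three cases $\mathcal X=\Phi(\mathbb C^K)$ and $\dim\mathcal X=K$.

Competing parameters $\theta'=(A',C',Q')$ range over a semialgebraic set of dimension $(N+K)^2-K<M$. Let

$$E_{\theta'}=\{g\in\mathbb R^K:\Phi(g)+Q\in\Phi'(\mathbb R^K)+Q'\}.$$

Consider the tuples $(\theta',g_1,\dots,g_M)$ with $\dim E_{\theta'}<K$ and all $g_m\in E_{\theta'}$. They form a semialgebraic set of dimension less than $M+M(K-1)=MK$. Hence, for almost all gains, every model that fits the data has $\dim E_{\theta'}=K$.

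For such a model, $\mathcal X+Q\subseteq\mathcal X'+Q'$. Equality follows from irreducibility and $\dim\mathcal X'\le K$. Both $\mathcal X$ and $\mathcal X'$ are cones, so $\mathcal X=\mathcal X'+\tau(Q'-Q)$ for every $\tau\ne0$. Letting $\tau\to0$ gives

$$\mathcal X'=\mathcal X. \tag{4}$$

### A.3. The cone determines the columns

By (A3), it suffices to show that each $a'_k$ is parallel to a column of $A$.

In cases (a) and (b), equation (4) gives $a'_ka_k'^H=\Phi(g)$ for some $g$. This matrix has rank one, so $\|g\|_0=1$, as required.

Now consider case (c). For $k,l$ in one cluster, $g_kg_l$ is constant on generic fibres of $\Phi$, by Lemma 2(iii). By (F2), it defines a rational function $\psi_{kl}$ on $\mathcal X$. By (F1), this function is integral over the coordinate ring of $\mathcal X$.

The map $\Phi'$ is dominant onto $\mathcal X$, so $\psi_{kl}(\Phi'(g'))$ is a rational function integral over $\mathbb C[g']$. It is therefore a polynomial, and by homogeneity a quadratic form.

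On each cluster, these forms make up a symmetric matrix of rank one. By unique factorization, that matrix equals $\sigma ww^T$, where $\sigma$ is a form, $w$ is a vector of forms with no common factor, and $\deg\sigma+2\deg w=2$. The vector $w$ cannot be constant. Indeed, the cluster contains some $k\ne l$, and $\psi_{kl}/\psi_{kk}=g_l/g_k$ is nonconstant on $\mathcal X$. Hence $w$ is linear and $\sigma$ is constant.

Only products within clusters occur in $\Phi$. Stacking the vectors $\sqrt\sigma\,w$ therefore gives

$$\Phi'(g')=\Phi(Lg')$$

for a complex matrix $L$. It is invertible because $\dim\mathcal X'=K$.

We next show that $L$ is real. For real $g'$ and $g=Lg'$, we have $\Phi(\bar g)=\Phi(g)^H=\Phi(g)$. For generic real $g'$, Lemma 2(iii) gives $\bar g=\pm g$ on each cluster. One sign pattern holds on a Zariski dense set, and hence identically. Thus $L=\Omega L_0$, where $L_0$ is real and $\Omega$ is diagonal with entries $1$ or $\mathrm i$. If $\Omega_{kk}=\mathrm i$, then $\Phi'(L_0^{-1}e_k)=-a_ka_k^H$, contradicting $C'\succ0$. So $L$ is real, and

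$$a'_ka_k'^H=\Phi(Le_k)\succeq\lambda_{\min}(C)\sum_lL_{lk}^2\,a_la_l^H .$$

Some $L_{lk}$ is nonzero, and $a'_k$ is parallel to the corresponding $a_l$.

### A.4. The converse

Let $K\ge N^2$. Apply Lemma 2(i) and (F1) to the first $N^2$ sources. For almost every $A$, this gives $\mathcal X=\mathbb C^{N\times N}$. For almost all real $g$, the Hermitian matrices $T_k(g)$ then span all Hermitian matrices. By the implicit function theorem, every sufficiently small change of $A$ can be compensated in each frame by a small change of the gains. □

## Appendix B. Proof of Theorem 2

*Parts (a) and (b).* Normalize the first nonzero entry of each column of $A$ to one, absorbing scales and phases into the gains and $C$. We first show that, using all frames but the last, the map from parameters to data has an injective differential almost everywhere.

One example suffices. At $C=I$, the kernel equations are

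$$\dot AG_m^2A^H+AG_m^2\dot A^H+AG_m\dot CG_mA^H+A\dot D_mA^H=0. \tag{5}$$

Here $\dot C$ is Hermitian with zero diagonal, and $\dot D_m=2G_m\dot G_m$ is an arbitrary real diagonal matrix. Regard $(\dot A,\dot C,\dot D_m)$ as the unknowns. The coefficients are polynomial in the gains, so we may test injectivity at gains with zero entries.

In case (a), let $I$ contain all sources. In case (b), divide the sources into $J$ groups of size at most $\lfloor N/4\rfloor$, and let $I$ run over the unions of two groups. For each $I$, take three frames with support $I$, such that every ratio $g_k/g_l$ with $k\neq l$ in $I$ takes three distinct values. Let $A$ be generic, and let $\Pi$ project onto $\mathcal R(A_I)^\perp$.

In case (b), multiply (5) by $\Pi$ on both sides. The matrices $\Pi a_ka_k^H\Pi$, $k\notin I$, are independent because $K\le(N-|I|)^2$. Thus $\dot D_m$ vanishes outside $I$.

In both cases, multiplying by $\Pi$ on the left now gives $\dot A_I=A_IY$ for some $Y$. After cancelling $A_I$ and $A_I^H$, the off-diagonal entries of (5) read

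$$Y_{kl}\,g_l^2+\dot C_{kl}\,g_kg_l+\overline{Y_{lk}}\,g_k^2=0 .$$

Three distinct ratios force all three coefficients to vanish. Every pair of sources lies in some $I$, so $\dot C=0$ and each $\dot a_k$ is parallel to $a_k$. The normalization gives $\dot A=0$, and then $\dot D_m=0$.

The data values with infinite fibres form a semialgebraic set of smaller dimension than the parameter set. Since the differential is injective almost everywhere, their preimage is null. Almost all data therefore admit only finitely many models, and so finitely many cones $\mathcal X'$.

For almost every choice of the last gain vector, $\Phi(g_M)$ lies in none of these cones except $\mathcal X$. Thus (4) holds, and Section A.3 applies, in case (a) or (b) of Theorem 1.

*Part (c).* Take $\lfloor K/N\rfloor$ disjoint groups of $N$ sources. Assign to each frame its own pair of groups $I,I'$, with gains one on $I\cup I'$ and zero elsewhere. A change $\dot C_{II'}$ affects only that frame. It contributes $A_I\dot C_{II'}A_{I'}^H$ plus its adjoint, which can be any Hermitian matrix.

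The linear map from off-diagonal changes of $C$ to changes of the data is therefore onto for these gains, and hence for almost all gains. It remains onto for nearby $A$. Every small change of $A$ can thus be compensated by a small change of $C$. □

## Appendix C. Proofs of Propositions 1 and 2

### C.1. An example of bounded size

Fix $c'>c$, with $c'<2$ if $c<2$. Let $n$ be a sufficiently large constant, and put $d=\lceil c'n\rceil$. Choose a generic $d\times d$ matrix $C_0\succ0$, and then generic $A_0,B_0\in\mathbb C^{n\times d}$. Define

$$\beta(g,h)=A_0GC_0HB_0^T,\qquad \Delta(g,h)=C_0\circ(gh^T+hg^T),$$

$$\pi(g,h)=\beta(g,h)+\beta(h,g)=A_0\Delta(g,h)B_0^T .$$

By Lemma 2, the map $g\mapsto\beta(g,g)$ has no nonzero root, and its generic fibre is $\{\pm g\}$.

**Lemma 3.** *(i) If $c'<2$, then $\pi(g,h)\ne0$ for all nonzero $g,h$.*

*(ii) The matrix $\pi(\mathbf 1,t)$ has rank two if $\|t\|_0=1$, and rank at least three if $\|t\|_0\ge2$. Its $3\times3$ minors define the coordinate points of $\mathbb P^{d-1}$ as a reduced scheme.*

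*Proof.* All minors of $C_0$ are nonzero. Put $s_0=16+6\sqrt d$. We first show that

$$\mathrm{rank}\,\Delta(g,h)\le4\ \Longrightarrow\ \min\{\|g\|_0,\|h\|_0\}\le s_0. \tag{6}$$

Let $s=\|g\|_0\le\|h\|_0$. We claim that $gh^T+hg^T$ has a square submatrix of size at least $s/4$ with no zero entry. If $h$ vanishes on at least half the support of $g$, use those rows, with columns from the support of $h$. Otherwise, at least $s/4$ of the nonzero ratios $h_k/g_k$ lie in one open half-plane bounded by a line through zero. Use the corresponding principal submatrix.

If $s>s_0$, rank at most four then imposes at least $(s/4-4)^2>2d$ conditions on $C_0$. Since $(g,h)$ has only $2d$ parameters, (6) holds for generic $C_0$.

*(i)* If $g$ and $h$ have different supports, some principal $2\times2$ submatrix of $\Delta(g,h)$ has a zero diagonal entry and nonzero off-diagonal entries. The rank is then at least two. If the supports agree, the diagonal is nonzero. Thus the rank is never zero, and (6) gives the following bounds on the dimension of the pairs $(g,h)$, up to scaling:

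- for rank one, $2s_0<n=\kappa(n,1)$;
- for ranks two and three, $d+s_0<2n-1=\kappa(n,2)$;
- for higher ranks, $2d-2<4n-4=\kappa(n,4)$.

Lemma 1 with $\rho=0$ proves (i).

*(ii)* Write

$$\Delta_t=\Delta(\mathbf 1,t)=\sum_kt_k(e_kr_k^T+c_ke_k^T),$$

where $r_k^T$ and $c_k$ are the rows and columns of $C_0$. Over any set of at most $d/2$ indices, the vectors $e_k,c_k$ are independent, and so are the vectors $e_k,r_k$. Hence $\mathrm{rank}\,\Delta_t=2\|t\|_0$ when $\|t\|_0\le d/2$. Together with (6), this shows that rank at most four forces $\|t\|_0\le2$, and that $\|t\|_0\ge2$ forces rank at least four.

The $t$ with $\mathrm{rank}\,\Delta_t\le r$ form a set of dimension at most $\min\{r,d\}$. This follows from the principal minor argument of Lemma 2, evaluated at $t_I=\mathbf 1$. For $r\ge4$, that dimension is below $\kappa(n-2,r-2)$ by (3). Lemma 1 with $\rho=2$ gives rank at least three when $\|t\|_0\geq2$. Generic $A_0,B_0$ also preserve the rank two of each $\Delta_{e_k}$.

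It remains to prove reducedness, say at $e_1$. The tangent space to the rank-two locus at $\pi(\mathbf 1,e_1)$ consists of the matrices that vanish modulo its column and row spaces. We must show that it contains no $\pi(\mathbf 1,t)$ with $t\neq0$ and $t_1=0$.

Let $\tilde\Delta_t$ be the image of $\Delta_t$ in

$$(\mathbb C^d/\langle e_1,c_1\rangle)\otimes(\mathbb C^d/\langle e_1,r_1\rangle).$$

Its rank $\tilde r$ is at least $\mathrm{rank}\,\Delta_t-4$. If $\tilde r=0$, then $\|t\|_0\le2$. The independence noted above then gives $\tilde r=2\|t\|_0>0$, a contradiction.

For each $\tilde r\geq1$, the corresponding $t$ have dimension at most $\min\{\tilde r+4,d\}<\kappa(n-2,\tilde r)$. The matrices $A_0,B_0$ induce generic $(n-2)\times(d-2)$ maps on the quotients. Lemma 1 with $\rho=0$ completes the proof. □

Below we use $b=\lceil K/d\rceil$ copies of this example. For large $N$ we have $bn\le N$. To obtain exactly $N$ sensors and $K$ sources, we append zero rows and set the surplus variables of the last copy to zero.

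### C.2. Proof of Proposition 1

Let $S^j$ be the space of forms of degree $j$ in $g$. Let $W\subseteq S^2$ be spanned by the entries of $\Phi(g)$, and let $W^j\subseteq S^{2j}$ be spanned by their $j$-fold products.

*Step 1: a common denominator suffices.* Suppose that

$$0\ne\chi\in W^j,\qquad \chi S^2\subseteq W^{j+1}. \tag{7}$$

Choose forms $P_0$ of degree $j$ and $P_{kl}=P_{lk}$ of degree $j+1$ such that

$$P_0(\Phi(g))=\chi(g),\qquad P_{kl}(\Phi(g))=\chi(g)g_kg_l .$$

The polynomials $P_{11}P_{kl}-P_{1k}P_{1l}$ vanish on $\mathcal X$. So do the entries of

$$P_0(R)R-\sum_{k,l}C_{kl}P_{kl}(R)\,a_kb_l^T .$$

All have degree at most $2j+2$.

Let $p\ge2j+2$ and $Z\in\mathcal T_m^{(p)}$. For almost all gains, (A4) holds and $\chi(g)\ne0$ at $g=g_m$. Put $\psi_{kl}=P_{kl}/P_0$, and let $\dot\psi_{kl}=\partial_Z\psi_{kl}$ at $\Phi(g)$. Fact 2 gives

$$\partial_Z(\psi_{11}\psi_{kl}-\psi_{1k}\psi_{1l})=0,\qquad Z=\sum_{k,l}C_{kl}\dot\psi_{kl}\,a_kb_l^T .$$

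The first coordinate of $g$ is nonzero, so there is a unique $t$ with $\dot\psi_{1l}=t_1g_l+g_1t_l$ for all $l$. The first equation then gives $\dot\psi_{kl}=t_kg_l+g_kt_l$. The second gives $Z=\sum_kt_kT_k(g)$.

It therefore remains to prove (7) for generic $(A,B,C)$, with $j=O_c(1)$ if $c<2$ and $j=O_c(\log K)$ otherwise. We do this through lower bounds on $\dim W^j$. Such bounds are Zariski open conditions, so one example suffices.

*Step 2: replication.* Take

$$A=I_b\otimes A_0,\qquad B=I_b\otimes B_0,\qquad C=\mathbf 1\mathbf 1^T\otimes C_0 .$$

Arrange the gains as $\Gamma=[\gamma_1,\dots,\gamma_b]\in\mathbb C^{d\times b}$. Block $(i,i')$ of $\Phi(\Gamma)$ is $\beta(\gamma_i,\gamma_{i'})$. Write $W_b$ for the resulting space $W$. By bilinearity,

$$f\in W_{b'}^j,\quad P\in\mathbb C^{b\times b'}\quad\Longrightarrow\quad f(\Gamma P)\in W_b^j. \tag{8}$$

Every linear form in $\Gamma$ equals $\mathrm{tr}(\Gamma P)$ for some $P\in\mathbb C^{b\times d}$. Hence the powers $(\mathrm{tr}\,\Gamma P)^{2j}$ span $S^{2j}$.

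*Step 3: the case $c<2$.* The polar form of $\Phi$ has blocks $\beta(\gamma_i,\gamma'_{i'})+\beta(\gamma'_i,\gamma_{i'})$. We claim that it is nonzero whenever $\Gamma,\Gamma'\neq0$.

Suppose it vanishes. By Lemma 3(i), the diagonal blocks give $\gamma_i=0$ or $\gamma'_i=0$ for each $i$. Choose $\gamma_i\ne0$ and $\gamma'_{i'}\ne0$. Adding blocks $(i,i')$ and $(i',i)$ gives $\pi(\gamma_i,\gamma'_{i'})=0$, contradicting Lemma 3(i).

Apply the claim to the pairs $(\Gamma,\Gamma)$, $(\Gamma-\lambda\Gamma',\Gamma+\lambda\Gamma')$ and $(\Gamma,\Gamma'-\lambda\Gamma)$. These show, respectively, that the projective map defined by $\Phi$ has no base point, is injective, and is an immersion. It is therefore a closed embedding. By Serre vanishing, $W_b^j=S^{2j}$ for all large $j$ [15, II.7.3 and III.5.2].

We use this only for $b=d$. It gives a constant $j_0$ such that $(\mathrm{tr}\,\Gamma)^{2j}\in W_d^j$ for all $j\geq j_0$. By (8), $W_b^j=S^{2j}$ for **every** $b$ and every $j\ge j_0$.

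This equality survives setting the surplus variables to zero. It therefore holds generically for $j_0$ and $j_0+1$, and any nonzero $\chi\in W^{j_0}$ satisfies (7).

*Step 4: arbitrary $c$.* First take $b=2d$. The diagonal blocks show that $\Phi$ has no nonzero root. They also determine generic $\gamma_i$ up to signs, and the off-diagonal blocks force these signs to agree.

By (F1) and (F2), the ring of even polynomials is a finite extension of $\bigoplus_jW_{2d}^j$ with the same field of fractions. Clearing the denominators of finitely many module generators shows that the conductor is nonzero. Here the conductor is the homogeneous ideal of elements that multiply every even polynomial into $\bigoplus_jW_{2d}^j$.

Each graded piece of the conductor is stable under $\Gamma\mapsto\Gamma P$ for invertible $P$, and hence, by continuity, for all square $P$. Write $\Gamma=[\Gamma_1,\Gamma_2]$ with square blocks. Choose a conductor element $\chi_1$ of positive even degree $e$, and $P_*\in\mathbb C^{d\times2d}$ with $\chi_1(P_*)\ne0$. Then $\chi_0(\Gamma_1)=\chi_1(\Gamma_1P_*)$ is a nonzero conductor element that depends only on $\Gamma_1$. In particular,

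$$\chi_0(\Gamma_1)\,(\mathrm{tr}\,\Gamma_2)^{2j-e}\in W_{2d}^j\qquad(2j\ge e).$$

By (8), for every $b$ and every $P\in\mathbb C^{b\times d}$,

$$\chi_0(\Gamma P)\,S^{2j-e}\subseteq W_b^j. \tag{9}$$

Now return to $b=\lceil K/d\rceil$. Fully polarizing a nonzero multihomogeneous component of $\chi_0$ gives a nonzero multilinear form $\tilde\chi$ in $e$ vectors. For any $i_1<\dots<i_e$, the form $\tilde\chi(\gamma_{i_1},\dots,\gamma_{i_e})$ lies in the span of the $\chi_0(\Gamma P)$. Order the variables by column and then by row. The lexicographic leading monomial of this form is

$$\Gamma_{w_1i_1}\cdots\Gamma_{w_ei_e},$$

where the rows $w_1,\dots,w_e$ do not depend on the chosen columns.

Split the first $b-1$ columns into $e$ consecutive groups of nearly equal size. Let $E_s$ be the set of variables in row $w_s$ of group $s$. For large $K$, we have $|E_s|\ge\delta K$, where $\delta=1/(2de)$.

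By (9), every monomial of degree $2j$ that meets all the $E_s$ is a leading monomial of an element of $W^j$. This remains true after the surplus variables are set to zero. For $e\le 2j\le K$, the fraction of monomials that avoid a given $E_s$ is at most

$$\prod_{i=0}^{2j-1}\frac{K-\delta K+i}{K+i}\le(1-\delta/2)^{2j}.$$

Thus, for this example and hence for generic $(A,B,C)$,

$$\mathrm{codim}\,W^j\le\varepsilon_j\dim S^{2j},\qquad \varepsilon_j=e\,(1-\delta/2)^{2j}.$$

The requirement $\chi S^2\subseteq W^{j+1}$ imposes at most $K^2\,\mathrm{codim}\,W^{j+1}\le K^4\varepsilon_j\dim S^{2j}$ linear conditions on $\chi\in W^j$. A nonzero solution exists once $(1+K^4)\varepsilon_j<1$. This holds for some $j=O_c(\log K)$, and then $2j+2\le K$ for large $N$. This proves (7). □

### C.3. Proof of Proposition 2

Each $T_k$ has rank at most two, so the minors vanish at every $e_k$. Their ideal is therefore always contained in the span of the mixed monomials. Equality in degree $q$ is an open condition, as is independence of the $T_k$. One example again suffices.

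Take $A=I_b\otimes A_0$, $B=I_b\otimes B_0$, $C=I_b\otimes C_0$ and $g=\mathbf 1$. Then $\sum_kt_kT_k$ is block diagonal, with blocks $\pi(\mathbf 1,t^{(i)})$.

A homogeneous ideal agrees with its saturation in all large degrees. Lemma 3(ii) therefore gives a constant $q_0\ge2$ such that, within one block:

- the entries span all linear forms, so the $T_k$ are independent;
- the ideal of $2\times2$ minors contains all monomials of degree at least $q_0$;
- the ideal of $3\times3$ minors contains all mixed monomials of degree at least $q_0$.

Put $q=2q_0$, and consider a mixed monomial of degree $q$. If it involves at least three blocks, use products of one entry from each of three blocks. If it involves exactly two, one of them carries degree at least $q_0$. Use $2\times2$ minors of that block times entries of the other. If it involves one block, use the $3\times3$ minors of that block.

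In each case these generators are $3\times3$ minors of the whole matrix, so the monomial lies in their ideal. Setting the surplus variables to zero preserves this conclusion. □
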